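\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{\hskip 1em Theorem}
\newtheorem{lemma}{\hskip 1em Lemma}
\newtheorem{proposition}{\hskip 1em Proposition}
\newtheorem{remark}{\hskip 1em Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathrm{C}}
\newcommand{\Vp}{\mathrm{V}}
\newcommand{\Qf}{\mathrm{Q}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sh}{\mathcal{S}_n}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Second-Order\\ Identification Capacity of AWGN Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the second-order expansion, due to Liu \emph{et al.}, for randomized identification (RID) over the additive white Gaussian noise channel (AWGNC) with a power constraint on each codeword. The achievability part uses independent random lists of codewords and Hoeffding's inequality. The converse part needs neither quantization nor channel resolvability: a clipped likelihood ratio is a Lipschitz function of the input, and Gaussian comparison then bounds the number of messages. For a fixed type-I error in $(0,1)$ and blocklength $n$, the remainder is $\Oh(\log n)$ when the type-II error is at least $n^{-\Oh(1)}$ and at most $\Oh(\log n/\sqrt n)$. We also show that no other vanishing type-II error gives this remainder.
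\end{abstract}

\begin{IEEEkeywords}
randomized identification, AWGN channels, second-order asymptotics, Gaussian comparison.
\end{IEEEkeywords}

\section{Introduction}
A receiver that waits for an alarm or a wake-up call has a single yes-or-no question to answer. Ahlswede and Dueck \cite{AD} modeled this task as identification. They showed that, with a randomized encoder, a discrete memoryless channel (DMC) supports a doubly exponential number of messages. Han and Verd\'u \cite{HV} derived converse bounds from channel resolvability, a method developed further by Steinberg \cite{Ste} and Hayashi \cite{Hay}. Burnashev \cite{Bur} and Han \cite{Han} treated continuous inputs. Watanabe \cite{Wat} found the second-order term for DMCs with vanishing type-II error.

Liu, Li, Zhang, Wang, Yan and Ma \cite{Liu} obtained the corresponding expansion for the AWGNC. Their achievability part rests on a variant of Hayashi's coding theorem. Their converse part cuts the power shell into sectors, invokes the second-order resolvability theorem of Frey \emph{et al.} \cite{Frey}, and counts types. Recently, Singh \cite{Si1,Si2} proved first-order converses for finite-dimensional quantum channels by applying Sudakov's inequality in a weighted Euclidean geometry. His estimate of the Gaussian width depends on the input dimension, so it does not apply as it stands to a continuous alphabet.

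This paper reproves the theorem of \cite{Liu} from three textbook results: the scalar Berry--Esseen theorem, Hoeffding's inequality and the Sudakov--Fernique inequality. No coding or resolvability theorem is assumed. The contributions are the following.
\begin{enumerate}
\item The achievability part is reduced to an area bound for a spherical cap and one union bound.
\item The converse part is reduced to a Lipschitz estimate and one chain of Gaussian comparisons. The input alphabet is never discretized.
\item The speed at which the type-II error vanishes is left unspecified in \cite{Liu}. For a fixed type-I error, we determine exactly which speeds give an $\Oh(\log n)$ remainder, and the proof covers all of them.
\end{enumerate}

Section II fixes the model and states the tools. Section III contains the theorem and its proof, and Section IV concludes. Table \ref{tab} compares the two proofs.

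\begin{table}[t]
\caption{Ingredients of the two proofs.}
\label{tab}
\centering
\begin{tabular}{p{1.7cm}p{2.9cm}p{2.8cm}}
\hline
 & Liu \emph{et al.} \cite{Liu} & This paper\\
\hline
Achievability & Variant of Hayashi's coding theorem & Cap area, Hoeffding's inequality\\[2pt]
Converse & Quantization, Pinsker's inequality, resolvability theorem, counting of types & Lipschitz estimate, Gaussian comparison\\[2pt]
Asymptotics & Berry--Esseen for functions of vectors & Scalar Berry--Esseen\\
\hline
\end{tabular}
\end{table}

\textit{Notation Conventions:} Logarithms are natural; passing to base 2 rescales the expansion and adds a constant. We write $\|x\|$ and $\langle x,x'\rangle$ for the Euclidean norm and inner product, $\one_{\D}$ for the indicator of a set $\D$, and $\Qf$ for the standard normal tail function. The vector $Z=(Z_1,\dots,Z_n)$ has independent standard normal coordinates. All sets are Borel.

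\section{Background}
\subsection{Identification via Channels}
On input $x\in\R^n$, the channel $W^n$ outputs $x+Z$. We denote the law of the output by $W^n(\cdot|x)$ and its density by $w_x$. An input distribution $\mu$ produces the output distribution $\mu W^n=\int W^n(\cdot|x)\,\mu(dx)$.

Fix a power $P>0$. An $(n,N,\varepsilon,\delta)$-ID code consists of distributions $Q_1,\dots,Q_N$ on $\{x:\|x\|^2\le nP\}$ and sets $\D_1,\dots,\D_N\subset\R^n$ such that
\begin{equation}
Q_iW^n(\D_i)\ge1-\varepsilon,\quad Q_jW^n(\D_i)\le\delta\quad(j\ne i).
\label{code}
\end{equation}
Here $\varepsilon$ bounds the type-I error and $\delta$ the type-II error. The supremum of the possible $N$ is $N^*(\varepsilon,\delta|W^n)$. The capacity and the dispersion of the channel are
\[
\Cp=\frac12\log(1+P),\qquad \Vp=\frac{P(P+2)}{2(1+P)^2}.
\]

\subsection{Information Density}
Let $\Sh=\{x\in\R^n:\|x\|^2=nP\}$ be the power shell, let $q$ be the density of $\sqrt{1+P}\,Z$, and put $\alpha=P/(1+P)$. For $x\in\Sh$, completing the square gives
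\begin{equation}
\imath(x;y)\triangleq\log\frac{w_x(y)}{q(y)}
=n\Cp+\frac n2-\frac{\|x-\alpha y\|^2}{2\alpha}.
\label{dens}
\end{equation}
By rotation invariance, the law of $\imath(x;x+Z)$ is the same for all $x\in\Sh$. For $x=\sqrt P(1,\dots,1)$ we have
\[
\imath(x;x+Z)=n\Cp+\sum_{k=1}^n\frac{1-\alpha(Z_k-P^{-1/2})^2}{2}.
\]
The summands are i.i.d. and continuously distributed, with mean $0$, variance $\Vp$ and finite third absolute moment. For $0<t<1$, we may therefore choose $\gamma_n(t)$ such that
\begin{equation}
\Pr[\imath(x;x+Z)\le\gamma_n(t)]=t\quad\text{for all }x\in\Sh.
\label{quant}
\end{equation}
By the Berry--Esseen theorem \cite[Sec.~XVI.5]{Fel}, the distribution function of the standardized sum is uniformly within $\Oh(n^{-1/2})$ of the normal one. Since $\Qf^{-1}$ is Lipschitz on compact subsets of $(0,1)$, it follows that
\begin{equation}
\gamma_n(t)=n\Cp-\sqrt{n\Vp}\,\Qf^{-1}(t)+\Oh(1),
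\label{BE}
\end{equation}
uniformly for $t$ in any such subset. This is the usual normal approximation on the shell \cite{PPV}.

\subsection{Gaussian Comparison}
The converse uses the following classical inequality \cite[Sec.~3.3]{LT}, \cite[Ch.~7]{Ver}.

\begin{lemma}[Sudakov--Fernique]\label{SF}
Let $(U_t)$ and $(U'_t)$ be centered Gaussian processes indexed by a finite set. If $\E(U_s-U_t)^2\le\E(U'_s-U'_t)^2$ for all $s,t$, then $\E\max_tU_t\le\E\max_tU'_t$.
\end{lemma}

By monotone convergence, the same holds for processes with continuous paths on a compact metric space. We also use the elementary bound \cite[Sec.~3.3]{LT}
\begin{equation}
\E\max_{i\le N}\xi_i\ge c\sqrt{\log N},
\label{max}
\end{equation}
where the $\xi_i$ are independent standard normal variables and $c>0$ is an absolute constant.

\section{Second-Order RID Capacity of the AWGNC}
Both parts of the proof compare $\log\log N^*$ with the quantile $\gamma_n$. In the achievability part, a receiver accepts the outputs whose information density with some listed codeword exceeds the quantile. In the converse part, the likelihood ratio is clipped at the quantile. Write
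\[
\Delta_n(\delta)=\log\log N^*(\varepsilon,\delta|W^n)-n\Cp+\sqrt{n\Vp}\,\Qf^{-1}(\varepsilon).
\]

\begin{theorem}\label{main}
Fix $P>0$, $0<\varepsilon<1$ and $a>0$. There are constants $A$ and $n_0$ such that, for all $n\ge n_0$ and all $\delta$ with $n^{-a}\le\delta\le(1-\varepsilon)/2$,
\begin{equation}
-A\log n\le\Delta_n(\delta)\le A(\log n+\delta\sqrt n).
\label{two}
\end{equation}
In particular,
\begin{multline}
\log\log N^*(\varepsilon,\delta_n|W^n)\\
=n\Cp-\sqrt{n\Vp}\,\Qf^{-1}(\varepsilon)+\Oh(\log n)
\label{exp}
\end{multline}
for every sequence $\delta_n\in(0,1)$ that satisfies
\begin{equation}
\log(1/\delta_n)=\Oh(\log n),\quad\delta_n=\Oh(\log n/\sqrt n).
\label{range}
\end{equation}
\end{theorem}

The expansion (\ref{exp}) is \cite[Theorem~1]{Liu}, where the hypothesis is written as ``$\delta\to0$''. It cannot hold for every vanishing sequence: Proposition \ref{sharp} below shows that (\ref{range}) is necessary. The lower bound in (\ref{two}) includes the choice $\delta\asymp1/\log n$ made in the construction of \cite{Liu}. If the limit $\delta\to0$ is taken after $n\to\infty$, as in \cite{Wat}, then (\ref{two}) gives $\lim_{\delta\to0}\limsup_n|\Delta_n(\delta)|/\sqrt n=0$.

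\medskip
\noindent\emph{Proof of achievability.} As in \cite{AD}, each message owns a list of codewords and its receiver accepts a union of decoding sets. Random lists and concentration bounds are familiar in identification; see, e.g., \cite{ADf,BL}. Cap areas on the shell go back to Shannon \cite{Sha}, and the scaling by $\alpha$ is the MMSE scaling of \cite{EZ}.

\begin{lemma}\label{ach}
Let $n\ge2$, $0<\varepsilon,\delta<1$, $\gamma=\gamma_n(\varepsilon)$ and $p=e^{-(1-1/n)\gamma}$. If $M=\lfloor\delta/(2p)\rfloor\ge1$, then an $(n,N,\varepsilon,\delta)$-ID code exists with $N=\lfloor e^{M\delta^2/4}\rfloor$.
\end{lemma}

\begin{proof}
For $x\in\Sh$, let $T_x=\{y:\imath(x;y)>\gamma\}$, so that $W^n(T_x|x)=1-\varepsilon$. Let $\sigma$ be the uniform distribution on $\Sh$. We first show that
\begin{equation}
\sigma W^n(T_x)\le p\quad\text{for all }x\in\Sh.
\label{cap}
\end{equation}
By (\ref{dens}), $y\in T_x$ means $\|x-\alpha y\|<\rho$, where $\rho^2=n\alpha u$ and $u=1+2(n\Cp-\gamma)/n$. Here $u>0$, because $T_x$ is nonempty. With $r=\sqrt{nP}$, the bound $u\le e^{u-1}$ gives
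\[
(\rho/r)^n=e^{-n\Cp}u^{n/2}\le e^{-\gamma}.
\]
The part of $\Sh$ inside a ball has no more area than the boundary of that ball. Indeed, it is contained in the image of that boundary under the nearest-point map onto $\{z:\|z\|\le r\}$, which is $1$-Lipschitz. Hence $\sigma\{x:y\in T_x\}\le(\rho/r)^{n-1}\le p$ for every $y$. By Fubini's theorem, (\ref{cap}) holds on average over $x\sim\sigma$. Its left side does not depend on $x$, by rotation invariance, so it holds for every $x$.

Now draw $X_{ik}\sim\sigma$ independently for $i\le N$ and $k\le M$. Let $Q_i$ be uniform on the list $X_{i1},\dots,X_{iM}$, and let $\D_i=\bigcup_kT_{X_{ik}}$. The type-I error is at most $\varepsilon$ for every outcome of the draw. For $j\ne i$, condition on list $i$. Then
\[
Q_jW^n(\D_i)=\frac1M\sum_{k=1}^MW^n(\D_i|X_{jk})
\]
is an average of $M$ independent $[0,1]$-valued variables with mean $\sigma W^n(\D_i)\le Mp\le\delta/2$. By Hoeffding's inequality \cite{Hoe}, such an average exceeds its mean by $s>0$ with probability at most $e^{-2Ms^2}$. Thus it exceeds $\delta$ with probability at most $e^{-M\delta^2/2}\le N^{-2}$. There are fewer than $N^2$ pairs $(i,j)$, so some outcome satisfies (\ref{code}).
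\end{proof}

By (\ref{BE}), $\gamma/n\to\Cp>0$. For $\delta\ge n^{-a}$ we therefore have $M\delta^2\to\infty$, and Lemma \ref{ach} yields
\begin{equation}
\log\log N^*(\varepsilon,\delta|W^n)\ge\gamma_n(\varepsilon)-3\log(1/\delta)-\Oh(1),
\label{low}
\end{equation}
uniformly for $\varepsilon$ in compact subsets of $(0,1)$. Together with (\ref{BE}), this is the lower bound in (\ref{two}).

\medskip
\noindent\emph{Proof of converse.} Truncating against one fixed output distribution is Watanabe's idea \cite{Wat}, which builds on \cite{Ste}. Bounding an ID code through a Gaussian width is Singh's \cite{Si1,Si2}. What we add is that clipping makes the likelihood ratio Lipschitz in the input, so that the width is controlled by that of the shell itself.

Consider first an $(n,N,\varepsilon,\delta)$-ID code whose encoders are supported on $\Sh$. Take $\eta>0$ with $t=\varepsilon+\delta+\eta<1$, and put $K=e^{\gamma_n(t)}$. In the real Hilbert space with inner product $\langle f,g\rangle_q=\int fgq\,dy$ and norm $\|\cdot\|_q$, define
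\[
f_x=\min\{w_x/q,\,K\},\qquad g_i=\int f_x\,Q_i(dx).
\]

\noindent\textbf{Step 1.} \emph{The map $x\mapsto f_x$ is $\sqrt K$-Lipschitz.} The function $s\mapsto\min\{s^2,K\}$ is $2\sqrt K$-Lipschitz, and $\int\sqrt{w_xw_{x'}}\,dy=e^{-\|x-x'\|^2/8}$. Hence
\begin{align*}
\|f_x-f_{x'}\|_q^2&\le4K\int(\sqrt{w_x}-\sqrt{w_{x'}})^2\,dy\\
&=8K\big(1-e^{-\|x-x'\|^2/8}\big)\le K\|x-x'\|^2.
\end{align*}

\noindent\textbf{Step 2.} \emph{The points $g_i$ are $\eta$-separated.} We have $0\le f_xq\le w_x$, and by (\ref{quant}) the equality $f_xq=w_x$ holds on a set of $W^n(\cdot|x)$-probability $t$. So for every set $\D$,
\[
W^n(\D|x)-(1-t)\le\langle f_x,\one_{\D}\rangle_q\le W^n(\D|x).
\]
Averaging over $x$ and using (\ref{code}), we obtain
\begin{equation}
\langle g_i,\one_{\D_i}\rangle_q\ge\delta+\eta,\quad
\langle g_j,\one_{\D_i}\rangle_q\le\delta\quad(j\ne i).
\label{sep}
\end{equation}
Since $\|\one_{\D_i}\|_q\le1$, the Cauchy--Schwarz inequality gives $\|g_i-g_j\|_q\ge\eta$.

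\smallskip
\noindent\textbf{Step 3.} \emph{Separated mixtures are few.}

\begin{lemma}\label{pack}
If $m$ of the points $g_i$ are at mutual distance at least $d>0$, then $\log m\le c_0n^2PK/d^2$, where $c_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Call these points $g_1,\dots,g_m$, and let $G$ be a standard Gaussian vector in their finite-dimensional linear span. Then $\E\langle G,h\rangle_q^2\le\|h\|_q^2$ for all $h$, with equality on the span. We have
\begin{align*}
\frac d{\sqrt2}\,\E\max_{i\le m}\xi_i
&\le\E\max_{i\le m}\langle G,g_i\rangle_q\\
&\le\E\max_{x\in\Sh}\langle G,f_x\rangle_q\\
&\le\sqrt K\,\E\max_{x\in\Sh}\langle Z,x\rangle\le n\sqrt{PK}.
\end{align*}
The first inequality is Lemma \ref{SF}, because $d^2\le\|g_i-g_j\|_q^2$ for $i\ne j$. The second holds because $\langle G,g_i\rangle_q$ is an average of the numbers $\langle G,f_x\rangle_q$. The third is Lemma \ref{SF} with Step 1, which also gives continuity of the paths. The last is $\E\|Z\|\le\sqrt n$. Now apply (\ref{max}) and take $c_0=2/c^2$.
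\end{proof}

By Step 2, we conclude that
\begin{equation}
\log N\le c_0n^2PK/\eta^2.
\label{oneshot}
\end{equation}

\noindent\textbf{Step 4.} \emph{General codes.} Given any code of length $n$, append to each input one coordinate that brings it onto $\mathcal S_{n+1}$, and let the receivers ignore the last output \cite{Sha}. The errors are unchanged. Let $\delta\le(1-\varepsilon)/2$ and $\eta=n^{-1/2}$, so that $t$ stays in a compact subset of $(0,1)$ for large $n$. By (\ref{oneshot}) at length $n+1$ and by (\ref{BE}),
\begin{align*}
&\log\log N^*(\varepsilon,\delta|W^n)\\
&\quad\le\gamma_{n+1}(\varepsilon+\delta+n^{-1/2})+3\log n+\Oh(1)\\
&\quad=n\Cp-\sqrt{n\Vp}\,\Qf^{-1}(\varepsilon)+3\log n+\Oh(1+\delta\sqrt n).
\end{align*}
This is the upper bound in (\ref{two}), and Theorem \ref{main} is proved.\hfill$\square$

\begin{remark}
Gaussian comparison can be replaced by Maurey's sampling argument \cite[Appetizer]{Ver} and a net, at the cost of returning to the resolvability approach of \cite{Han,Wat}. Since $\|f_x\|_q^2\le K$, the average of $f_x$ over $\ell=\lceil25K/\eta^2\rceil$ independent samples from $Q_i$ has mean square distance at most $(\eta/5)^2$ from $g_i$. Fix a sample whose average is within $\eta/5$ of $g_i$. Move its points to an $\eta/(5\sqrt K)$-net of $\Sh$ of size at most $(1+10\sqrt{nPK}/\eta)^n$. By Step 1, the average is now within $2\eta/5$ of $g_i$. By Step 2, different messages receive different $\ell$-tuples. Hence $\log N\le\ell n\log(1+10\sqrt{nPK}/\eta)$, which also gives the upper bound in (\ref{two}).
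\end{remark}

It remains to show that (\ref{range}) excludes no valid case of (\ref{exp}). This fact is not used in the proof above.

\begin{proposition}\label{sharp}
Fix $P>0$ and $0<\varepsilon<1$. If $0<\delta_n\to0$ and (\ref{exp}) holds, then (\ref{range}) holds.
\end{proposition}

\begin{proof}
Write $\delta=\delta_n$. For the second condition in (\ref{range}), it suffices to consider large $n$ with $\delta\ge1/n$. Take a code of length $n-1$ with errors $\varepsilon'=\varepsilon/(1-\delta/2)$ and $\delta/2$. Append the input $0$, and let every receiver accept also when the last output exceeds $\Qf^{-1}(\delta/2)$. The new errors are at most $\varepsilon$ and $\delta$. We have $\varepsilon'-\varepsilon\ge\varepsilon\delta/2$, and the slope of $-\Qf^{-1}$ is at least $\sqrt{2\pi}>2$. So (\ref{low}) and (\ref{BE}) give
\[
\Delta_n(\delta)\ge\varepsilon\delta\sqrt{n\Vp}-\Oh(\log n).
\]
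Thus (\ref{exp}) forces $\delta=\Oh(\log n/\sqrt n)$.

For the first condition, take a code of size $N=N^*(\varepsilon,\delta|W^n)$, extend it as in Step 4, and let $\eta=n^{-1/2}$. By (\ref{exp}) and the bound on $\delta$ just proved, $\log K=\log\log N+\Oh(\log n)$. Put $\bar g=\frac1N\sum_ig_i$ and $B=\{y:\bar g(y)\ge\eta/4\}$. Since $\langle\bar g,\one_{B^c}\rangle_q\le\eta/4$, at least $N/2$ messages satisfy $\langle g_i,\one_{B^c}\rangle_q\le\eta/2$. For such an $i$ and any $j\ne i$, (\ref{sep}) gives
\begin{gather*}
\langle g_i-g_j,\one_{\D_i\cap B}\rangle_q\ge\eta/2,\\
\|\one_{\D_i\cap B}\|_q^2\le\frac4\eta\langle\bar g,\one_{\D_i}\rangle_q\le\frac4\eta\Big(\delta+\frac1N\Big).
\end{gather*}
Lemma \ref{pack} therefore applies to these messages with $d^2=\eta^3/(16(\delta+1/N))$, and
\[
\log(N/2)\le16c_0(n+1)^2PK(\delta+1/N)/\eta^3.
\]
It follows that $\delta+1/N\ge n^{-\Oh(1)}$. By (\ref{exp}), $N$ is doubly exponential in $n$, so $\delta\ge n^{-\Oh(1)}$.
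\end{proof}

\section{Conclusion}
For a fixed type-I error, the second-order RID expansion of the AWGNC follows from the quantile of the information density, a cap estimate and Gaussian comparison. Among vanishing type-II errors, its $\Oh(\log n)$ remainder holds exactly under (\ref{range}). The two questions raised in \cite{Liu}, namely the second-order term for a fixed positive type-II error and the third-order term, are not settled here.

\begin{thebibliography}{99}
\bibitem{AD} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, pp. 15--29, 1989.
\bibitem{HV} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 3, pp. 752--772, 1993.
\bibitem{Ste} Y. Steinberg, ``New converses in the theory of identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 3, pp. 984--998, 1998.
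\bibitem{Hay} M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 4, pp. 1562--1575, 2006.
\bibitem{Bur} M. V. Burnashev, ``On identification capacity of infinite alphabets or continuous-time channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 7, pp. 2407--2414, 2000.
\bibitem{Han} T. S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.
\bibitem{Wat} S. Watanabe, ``Minimax converse for identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 1, pp. 25--34, 2022.
\bibitem{Liu} Z. Liu, Y. Li, H. Zhang, J. Wang, G. Yan, and Z. Ma, ``Second-order identification capacity of AWGN channels,'' arXiv:2404.13685, 2024.
\bibitem{Frey} M. Frey, I. Bjelakovi\'c, and S. Sta\'nczak, ``Resolvability on continuous alphabets,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018, pp. 2037--2041.
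\bibitem{Si1} S. Singh, ``Gaussian mean width strong converse bound on the classical identification capacity of quantum channels,'' arXiv:2606.05032, 2026.
\bibitem{Si2} S. Singh, ``The entanglement-assisted transmission capacity is a strong converse bound for identification,'' arXiv:2608.11000, 2026.
\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 5, pp. 2307--2359, 2010.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{ADf} R. Ahlswede and G. Dueck, ``Identification in the presence of feedback---a discovery of new capacity formulas,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, pp. 30--36, 1989.
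\bibitem{BL} A. Bracher and A. Lapidoth, ``Identification via the broadcast channel,'' arXiv:1603.08244, 2016.
\bibitem{Sha} C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol. 38, no. 3, pp. 611--656, 1959.
\bibitem{EZ} U. Erez and R. Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 10, pp. 2293--2314, 2004.
\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, no. 301, pp. 13--30, 1963.
\end{thebibliography}
\end{document}
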